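\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\lbar}{\overline{\ell}}
\newcommand{\pbar}{\overline{\pi}}
\newcommand{\lc}{\ell_{\mathrm{c}}}
\newcommand{\pid}{\pi_{\mathrm{d}}}

\title{Belief Diversity and the Marginal Cooperator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
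\maketitle

\begin{abstract}
Lukyanov and Li (2025) study a Prisoner's Dilemma in which one's partner may be honest and exploiting an honest partner is morally costly. Their main result is that uncertainty about the partner's belief lowers cooperation below a critical level of trust and raises it above that level, until cooperation becomes certain. They derive it for uniform distributions, by differentiating an approximate solution. We give a short proof that rests on one identity for the marginal cooperator and uses neither derivatives nor approximations. Like them, we consider symmetric equilibria in which the gain from exploiting a cooperator is smaller than the moral cost and no smaller than any loss from being exploited. The proof applies to all atomless, full-support distributions of losses and beliefs. It also locates the critical level: it is the belief at which cooperation under common beliefs equals average cooperation under diverse beliefs.
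\end{abstract}

\section{Introduction}

People who deal with strangers must judge how likely the other side is to be honest. Members of a close community tend to make this judgment alike, and to know that they do. People from different backgrounds may have little idea how much they are trusted in return. Which of these environments produces more cooperation?

\citet{LL2025} answer this question in a Prisoner's Dilemma with honest and strategic players. A strategic player gains $b-1$ by exploiting a cooperator, pays a moral cost $m>b-1$ if his victim is honest, and suffers a private loss $\ell\in[0,\lbar]$ if he is exploited himself. He believes his partner to be honest with probability $\pi$. This belief is either shared and commonly known (\emph{common beliefs}) or private (\emph{diverse beliefs}). Their main result, Proposition 4.2, concerns losses and beliefs that are uniform on $[0,1]$, with $b\geq2$.\footnote{We number their results as in arXiv:2509.08851.} It says that on the range $0<\pi<\frac{b-1}{m}$, diversity reduces the probability of cooperation below some belief $\pi^{\dagger}$ and increases it above $\pi^{\dagger}$. Outside that range the two environments give the same probability.

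Their proof treats the diverse-beliefs equilibrium as a fixed point in a space of functions, approximates it in closed form for $m\gg b$, solves the common-beliefs case explicitly, and compares the slopes of the two cutoffs. We show that these steps can be dispensed with. Theorem \ref{thm:main} gives the result for the exact symmetric equilibria, for every $m>b-1$ and all atomless, full-support distributions. Its one further restriction, $\lbar\leq b-1$, is their condition $b\geq2$ when $\lbar=1$.

The argument is as follows. Under common beliefs, a strategic partner cooperates with a probability $c(\pi)$ that rises with $\pi$. Under diverse beliefs, he is expected to cooperate with a probability $p$ that does not depend on one's own $\pi$. Take the type $\lc$ who is just indifferent under common beliefs, and move him to the diverse environment. His net gain from cooperating becomes
\[
(1-\pi)\,\bigl(c(\pi)-p\bigr)\,(b-1-\lc).
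\]
The first and last factors are positive. Diversity therefore helps exactly when the increasing function $c(\pi)$ exceeds the constant $p$.

Corollary \ref{cor:unif} recovers the uniform case, both for the exact equilibrium and for the approximation used by Lukyanov and Li. In that case we also prove that the exact $\pi^{\dagger}$ rises with $b$ and falls with $m$ (Proposition \ref{prop:cs}), a pattern that they report from plots. Finally, we show that when $\lbar>b-1$ the theorem fails as stated, and the diverse-beliefs equilibrium need not be unique (Proposition \ref{prop:large}).

\subsection{Literature review}

The model, the cutoff description of strategies and the comparison itself are due to \citet{LL2025}. Theirs is the only earlier proof of the comparison that we know of. We use none of their results as an input, and we do not revisit their ex ante comparison (their Proposition 4.3).

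Our tools are standard. \citet{BS2009} study the uniqueness of equilibrium in two-action games with private payoffs, under both strategic complements and strategic substitutes. \citet[Proposition 4.2]{Hashidate2026} reduces a Prisoner's Dilemma with private altruism to a fixed point in the probability of cooperation, which is unique under substitutes. Our Proposition \ref{prop:div} is an argument of the same kind.

\citet{BDK2026} compare information structures by asking how a given type's incentive changes with his belief about the opponent. They use this to rank sets of equilibria, whereas we apply it to the marginal type to rank cutoffs. The underlying intuition is familiar from quadratic games \citep{MS2002,AP2007}: strategic complementarity strengthens the response to public information relative to private information, and substitutability weakens it. What we add is the observation that this reasoning alone yields the theorem of Lukyanov and Li and identifies the crossing point.

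\medskip

Section \ref{sec:model} sets out the game, and Section \ref{sec:eq} characterizes its equilibria. Section \ref{sec:coop} contains the main theorem. Section \ref{sec:disc} considers larger losses, and Section \ref{sec:concl} concludes. The complete proof of the theorem occupies Appendices \ref{app:br}--\ref{app:main}.

\section{Model}\label{sec:model}

Two players simultaneously cooperate ($C$) or defect ($D$). An honest player always chooses $C$. A strategic player with loss $\ell$ receives the following payoffs:
\begin{center}
\begin{tabular}{c|ccc}
 & honest partner & strategic partner, $C$ & strategic partner, $D$\\
\hline
$C$ & $1$ & $1$ & $-\ell$\\
$D$ & $b-m$ & $b$ & $0$
\end{tabular}
\end{center}
Throughout, $b>1$ and $m>b-1$. We write
\[
a=b-1>0,\qquad k=m-a>0,\qquad \pbar=\frac{a}{m}\in(0,1).
\]
Losses are private and are drawn independently from an atomless distribution $F$ with support $[0,\lbar]$. A player's \emph{belief} $\pi$ is the probability he assigns to his partner being honest.

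\begin{definition}
Under \emph{common beliefs}, it is common knowledge that both players hold the belief $\pi$. Under \emph{diverse beliefs}, each player regards his partner's belief as a draw from an atomless distribution $G$ with support $[0,1]$, independent of the losses and of his own belief.
\end{definition}

An \emph{equilibrium} is a symmetric Bayesian Nash equilibrium, possibly mixed, in which every type plays a best response. We identify equilibria that differ only on a null set of types. The following condition is imposed only where we say so.

\begin{assumption}\label{ass:small}
$\lbar\leq b-1$.
\end{assumption}

\section{Equilibrium Characterization}\label{sec:eq}

\subsection{Preliminary Observations}

Suppose that a player expects a strategic partner to cooperate with probability $p$. By cooperating he gains $k$ against an honest partner. Against a strategic partner he gives up $a$ or $\ell$, depending on what that partner does. Accordingly, define the \emph{benefit} and the \emph{cost} of cooperation by
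\begin{equation}\label{eq:xK}
x(\pi)=\frac{k\pi}{1-\pi}\qquad\text{and}\qquad K(\ell,p)=pa+(1-p)\ell.
\end{equation}
The benefit increases strictly from $x(0)=0$ to $x(1)=+\infty$, with $x(\pbar)=a$ and $x^{-1}(y)=\frac{y}{k+y}$. The cost is strictly increasing in $\ell$ whenever $p<1$.

\begin{lemma}\label{lem:br}
A strategic player strictly prefers $C$ if $x(\pi)>K(\ell,p)$, strictly prefers $D$ if $x(\pi)<K(\ell,p)$, and is otherwise indifferent.
\end{lemma}

\begin{proof}
See Appendix \ref{app:br}.
\end{proof}

\subsection{Common beliefs}

Let $c(\pi)$ denote the equilibrium probability that a strategic player cooperates when the common belief is $\pi$.

\begin{proposition}\label{prop:com}
Under Assumption \ref{ass:small}, the common-beliefs equilibrium exists and is unique for every $\pi$. If $\pi\geq\pbar$, then $c(\pi)=1$. If $\pi<\pbar$, then $c(\pi)=F(\lc)$, where the cutoff $\lc$ is the unique solution in $[0,\lbar]$ of
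\begin{equation}\label{eq:com}
K\bigl(\lc,F(\lc)\bigr)=x(\pi).
\end{equation}
The function $c$ is a strictly increasing bijection from $[0,\pbar]$ onto $[0,1]$.
\end{proposition}

\begin{proof}
See Appendix \ref{app:com}.
\end{proof}

We call the type $\lc$ the \emph{marginal cooperator}.

\subsection{Diverse beliefs}

Under diverse beliefs, a player's own type tells him nothing about how a strategic partner behaves. All types therefore respond to the same number $p$. By Lemma \ref{lem:br}, a player cooperates when his belief exceeds
\begin{equation}\label{eq:pid}
\pid(\ell;p)=\frac{K(\ell,p)}{k+K(\ell,p)},
\end{equation}
and defects when it falls short. The resulting average probability of cooperation is
\[
\Phi(p)=1-\int_0^{\lbar}G\bigl(\pid(\ell;p)\bigr)\,\dd F(\ell).
\]

\begin{proposition}\label{prop:div}
Diverse-beliefs equilibria correspond to the fixed points of $\Phi$. A fixed point exists, and every fixed point lies in $(0,1)$, so the threshold \eqref{eq:pid} is strictly increasing in $\ell$. Under Assumption \ref{ass:small}, the fixed point is unique.
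\end{proposition}

\begin{proof}
See Appendix \ref{app:div}.
\end{proof}

Given an equilibrium value $p$, at most one loss makes a player with belief $\pi$ indifferent. Such a player therefore cooperates with probability
\begin{equation}\label{eq:d}
d(\pi)=\Pr\bigl\{K(\ell,p)\leq x(\pi)\bigr\},\qquad \ell\sim F.
\end{equation}

\section{Comparing the Probabilities of Cooperation}\label{sec:coop}

\subsection{Probability of cooperation at a given belief}

We can now compare $c(\pi)$ with $d(\pi)$.

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{ass:small} holds, and let $p$ be the average probability of cooperation in the diverse-beliefs equilibrium. Let $\pi^{\dagger}\in(0,\pbar)$ be the unique belief with $c(\pi^{\dagger})=p$. Then
\[
d(\pi)<c(\pi)\quad\text{for }0<\pi<\pi^{\dagger},
\qquad\qquad
d(\pi)>c(\pi)\quad\text{for }\pi^{\dagger}<\pi<\pbar.
\]
At the remaining beliefs the two probabilities coincide: they equal $0$ at $\pi=0$, $p$ at $\pi=\pi^{\dagger}$, and $1$ on $[\pbar,1]$.

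The same conclusions hold if $p$ is replaced, here and in \eqref{eq:d}, by any number in $(0,1)$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

One force accounts for both inequalities. When $\ell<b-1$, cooperating is costlier against a cooperator than against a defector, so actions are strategic substitutes. A player with little trust expects an average partner to cooperate more often than a like-minded one, and so he cooperates less under diversity. A player with much trust expects the opposite, and so he cooperates more.

\subsection{The uniform case}

Let losses and beliefs be uniform on $[0,1]$, so that $c$ and $d$ coincide with the cutoffs for the loss. \citet[Proposition 4.1]{LL2025} approximate $d$ by
\begin{equation}\label{eq:approx}
\widetilde d(\pi)=\frac1\beta\left(\frac{k}{1-\pi}-\alpha\right),\quad\text{truncated to }[0,1],
\end{equation}
where $\alpha=\frac{k(\gamma+1)}{2}$, $\beta=\frac{\gamma-1}{\gamma+1}$ and $\gamma=\sqrt{1+4a/k}$. Their result can be read as a statement about $d$ or about $\widetilde d$. Both readings follow from Theorem \ref{thm:main}.

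\begin{corollary}\label{cor:unif}
Let $F$ and $G$ be uniform on $[0,1]$, and let $b\geq2$. The conclusions of Theorem \ref{thm:main} hold with
\begin{equation}\label{eq:dagger}
\pi^{\dagger}=\frac{p(b-p)}{k+p(b-p)},
\end{equation}
where $p$ is the unique solution in $(0,1)$ of
\begin{equation}\label{eq:punif}
p=\int_0^1\frac{k}{k+K(\ell,p)}\,\dd\ell.
\end{equation}
They also hold for $\widetilde d$ in place of $d$, with $p=\frac{2}{\gamma+1}$ in \eqref{eq:dagger}.
\end{corollary}

\begin{proof}
See Appendix \ref{app:unif}.
\end{proof}

In particular, the crossing point that Lukyanov and Li define implicitly has a closed form.\footnote{The corollary includes $b=2$, where a comparison of slopes cannot work. In that case $c$ and $\widetilde d$ both first reach $1$ at $\pbar$, but the slope of $c(\pi)=1-\sqrt{1-x(\pi)}$ is unbounded near $\pbar$ while that of $\widetilde d$ is bounded.} Formula \eqref{eq:dagger} also delivers the comparative statics suggested by their Figure 3.

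\begin{proposition}\label{prop:cs}
Let $F$ and $G$ be uniform on $[0,1]$. On the region $b\geq2$, $m>b-1$, the critical belief $\pi^{\dagger}$ of the exact equilibrium is strictly increasing in $b$ and strictly decreasing in $m$.
\end{proposition}

\begin{proof}
See Appendix \ref{app:cs}.
\end{proof}

\section{Discussion: Larger Losses}\label{sec:disc}

Without Assumption \ref{ass:small}, some types have $\ell>b-1$ and regard actions as strategic complements. This affects both the comparison and the number of equilibria.

\begin{proposition}\label{prop:large}
Suppose that $\lbar>b-1$.
\begin{enumerate}
\item For every diverse-beliefs equilibrium, there is $\widehat\pi>\pbar$ such that, for $\pi\in[\pbar,\widehat\pi)$, full cooperation is a common-beliefs equilibrium while $d(\pi)<1$.
\item If $G$ is concave, the diverse-beliefs equilibrium is unique.
\item Let $b=m=2$, let $F$ be uniform on $[0,20]$, and let $G$ put mass at least $0.99$ on $[\frac23,\frac34]$. Then there are at least three diverse-beliefs equilibria.
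\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix \ref{app:large}.
\end{proof}

Part 1 shows that diversity can hurt at high levels of trust, so Assumption \ref{ass:small} cannot be removed from Theorem \ref{thm:main}. In part 3, $G$ may be chosen to have a continuous positive density. Hence the uniqueness asserted for general distributions in Proposition 3.5 of \citet{LL2025} requires an additional hypothesis. Either Assumption \ref{ass:small} or concavity of $G$ suffices, and both hold in the setting of their main result.

\section{Conclusion}\label{sec:concl}

Belief diversity replaces a like-minded partner with an average one. When no loss exceeds the gain from defection, the marginal cooperator is encouraged by this change exactly when the average partner is the less cooperative of the two. This explains why the effect of diversity changes sign once, and why the shapes of the distributions matter only for the location of the change. It would be interesting to know how much of the comparison survives when the two players' beliefs are imperfectly correlated.

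\appendix

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:br}}\label{app:br}

\begin{proof}
Cooperation yields $\pi+(1-\pi)[p-(1-p)\ell]$, and defection yields $\pi(b-m)+(1-\pi)pb$. The difference is $k\pi-(1-\pi)K(\ell,p)$, which has the sign of $x(\pi)-K(\ell,p)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:com}}\label{app:com}

\begin{proof}
Let $c$ be the probability of cooperation in an equilibrium.

Suppose that $\pi\geq\pbar$. If $c<1$, then $K(\ell,c)<a\leq x(\pi)$ for all $\ell<\lbar$, so almost every type cooperates, a contradiction. Thus $c=1$. This is an equilibrium because $K(\ell,1)=a\leq x(\pi)$.

Suppose that $\pi<\pbar$. Then $c<1$, because $K(\ell,1)=a>x(\pi)$. Hence $K(\cdot,c)$ is strictly increasing, and players follow a cutoff $\lc<\lbar$ with $c=F(\lc)$. If $\lc>0$, the cutoff type is indifferent by continuity, which is \eqref{eq:com}. If $\lc=0$, then $x(\pi)\leq K(\ell,0)=\ell$ for all $\ell>0$, so $x(\pi)=0$ and \eqref{eq:com} again holds. Conversely, every solution of \eqref{eq:com} defines an equilibrium by Lemma \ref{lem:br}.

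Finally,
\[
K\bigl(\ell,F(\ell)\bigr)=a-\bigl(1-F(\ell)\bigr)(a-\ell).
\]
The two factors on the right are nonnegative and strictly decreasing on $[0,\lbar]$. So this expression increases continuously and strictly from $0$ to $a$ on $[0,\lbar]$, as does $x$ on $[0,\pbar]$. The remaining claims follow.
\end{proof}

\subsection{Proof of Proposition \ref{prop:div}}\label{app:div}

\begin{proof}
Since $G$ is atomless, indifferent types form a null set. Best responses to $p$ thus produce cooperation with probability $\Phi(p)$, and equilibrium means $\Phi(p)=p$. The map $\Phi$ is continuous by bounded convergence. Its values lie in $(0,1)$, because $0<\pid(\ell;p)<1$ for all $\ell>0$. It therefore has a fixed point, and every fixed point lies in $(0,1)$. If $\lbar\leq a$, then $K$ is nondecreasing in $p$, so $\Phi$ is nonincreasing and the fixed point is unique.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

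\begin{proof}
We use only that $0<p<1$. By Proposition \ref{prop:com}, $\pi^{\dagger}$ is well defined. Fix $\pi\in(0,\pbar)$, and write $c=c(\pi)=F(\lc)$, where $0<\lc<\lbar\leq a$. By \eqref{eq:com} and \eqref{eq:xK},
\begin{equation}\label{eq:key}
x(\pi)-K(\lc,p)=K(\lc,c)-K(\lc,p)=(c-p)(a-\lc).
\end{equation}
Since $K(\cdot,p)$ is continuous and strictly increasing and $\lc$ is interior to the support of $F$, the left side has the sign of $d(\pi)-F(\lc)=d(\pi)-c(\pi)$. The right side has the sign of $c(\pi)-p$, which is that of $\pi-\pi^{\dagger}$. This proves the claims on $(0,\pbar)$.

At the remaining beliefs, $x(0)<K(\ell,p)\leq x(\pbar)$ for all $\ell$ gives $d(0)=0$ and $d=1$ on $[\pbar,1]$. These are also the values of $c$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:unif}}\label{app:unif}

\begin{proof}
Assumption \ref{ass:small} holds, and \eqref{eq:punif} is the equation $p=\Phi(p)$. At $\pi^{\dagger}$ we have $\lc=p$, so \eqref{eq:com} reads $x(\pi^{\dagger})=K(p,p)=p(b-p)$. This is \eqref{eq:dagger}.

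Now put $p=\frac{2}{\gamma+1}=1-\beta\in(0,1)$. From $a=\frac{k(\gamma^2-1)}{4}$ we get $k+pa=\alpha$, and hence $k+K(\ell,p)=\alpha+\beta\ell$. Since $k+x(\pi)=\frac{k}{1-\pi}$, formula \eqref{eq:d} with this $p$ is exactly \eqref{eq:approx}. The last sentence of Theorem \ref{thm:main} applies.
\end{proof}

\subsection{Proof of Proposition \ref{prop:cs}}\label{app:cs}

\begin{proof}
The right side of \eqref{eq:punif} is nonincreasing in $p$. For fixed $p\in(0,1)$, it is strictly increasing in $m$ and strictly decreasing in $b$. The solution $p$ therefore rises strictly with $m$ and falls strictly with $b$. By \eqref{eq:dagger}, it suffices to study the odds $z=\frac{\pi^{\dagger}}{1-\pi^{\dagger}}=\frac pk\,(b-p)$.

Dividing \eqref{eq:punif} by $k$ gives
\[
\frac pk=\int_0^1\frac{\dd\ell}{m-(1-p)(a-\ell)}.
\]
When $b$ rises, so do the nonnegative factors $1-p$ and $a-\ell$. Hence $p/k$ rises. So does $b-p$, and therefore so does $z$.

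Dividing \eqref{eq:punif} by $p$ instead, and using $\frac pk=\frac{z}{b-p}$, gives
\[
1=\int_0^1\frac{\dd\ell}{p+z\,K(\ell,p)/(b-p)}.
\]
The denominator is strictly increasing in both $p$ and $z$, and $m$ does not otherwise appear. When $m$ rises, $p$ rises, so $z$ must fall.
\end{proof}

\subsection{Proof of Proposition \ref{prop:large}}\label{app:large}

\begin{proof}
1. Since $p<1$ and $\lbar>a$, we have $K(\lbar,p)>a$. Put $\widehat\pi=\pid(\lbar;p)>\pbar$. For $\pi\in[\pbar,\widehat\pi)$, we have $K(\ell,1)=a\leq x(\pi)<K(\lbar,p)$. The first inequality makes full cooperation a common-beliefs equilibrium, and the second gives $d(\pi)<1$.

2. The map $y\mapsto G\bigl(\frac{y}{k+y}\bigr)$ is concave and $K$ is affine in $p$, so $\Phi(p)-p$ is convex. It is negative at $p=1$. If it vanishes at some $p_1$, it is therefore negative on $(p_1,1]$. Thus it has at most one zero.

3. Here $a=k=1$, and $x(\pi)\in[2,3]$ with probability at least $0.99$. When $p=\frac12$, a player with such a belief cooperates only if $\ell\leq5$, so $\Phi(\frac12)\leq0.01+\frac14<\frac12$. When $p=0.95$, we have $K(\ell,p)\leq1.95<2$ for all $\ell$, so $\Phi(0.95)\geq0.99>0.95$. As $\Phi(0)>0$ and $\Phi(1)<1$, there is a fixed point in each of $(0,\frac12)$, $(\frac12,0.95)$ and $(0.95,1)$. The three thresholds are distinct, since $\pid(0;p)=\frac{p}{1+p}$.
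\end{proof}

\end{document}
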